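# Dispatching to Rank-Scheduled Servers

Claude

*Autonomous unpublished manuscript*

### Poisson's Equation beyond First-Come, First-Served

**Abstract.** Improving a random dispatching policy requires the value function of each server. Bilenne gave a transform solution for the first-come, first-served (FCFS) M/G/1 queue with a general waiting cost. We solve Poisson's equation for the stable M/G/1 queue under every discipline that serves jobs by a real, upper semicontinuous rank depending on their type and attained service, with ties broken by arrival order or its reverse. Examples are shortest remaining processing time, least attained service and static priorities. Jobs may arrive in batches, the first batch of a busy period may be exceptional, and each job carries a nonnegative Borel cost of its sojourn time. Although the state is a list of unbounded length, the value function has an explicit expression as an integral along the deterministic path on which the server would empty without arrivals. The only integrability condition on the costs is a finite mean cost, and the solution is unique up to a constant in a specified growth class. Constant ranks give the FCFS formula. For FCFS under Cramér's condition, we also give a necessary and sufficient condition for the Taylor expansion of a suitably integrable analytic cost to yield the value function. It decides the critical exponential type.

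## I Introduction

A dispatcher in front of parallel servers must commit each job to one queue. The price of its decision includes the delay of that job, the delay imposed on the jobs already there, and the delay passed on to later arrivals. All three depend on how the server orders its work.

First-policy improvement (FPI) computes this price as if all later jobs were split at random, and then picks the cheapest server [12, 8]. Under a random split each server is an M/G/1 queue, so the task is to solve Poisson's equation for one queue. With FCFS service the backlog is a sufficient state, and the equation is one-dimensional. With shortest remaining processing time (SRPT) or least attained service (LAS), the state must record every job present, and the cost of a job depends on arrivals that come after it.

*Related work and our contribution.* Glynn [4] solved Poisson's equation for the waiting times of the FCFS M/G/1 queue. Asmussen and Bladt [2] treated the workload under Markovian input. Our starting point is Theorem 1 of Bilenne [3]. For the FCFS queue with exceptional first service, it expresses the value function through a core function whose derivative has the transform
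$$
\frac{\lambda}{1-\rho}\,W^*(-s)\,\mathcal L_c(s). \tag{C}
$$
Here $W^*$ is the Pollaczek–Khintchine transform and $\mathcal L_c$ is the Laplace transform of the waiting cost. General costs with batch arrivals are treated in [9], and the law of the externality of a job in [10], again for FCFS.

For other disciplines, the closest results are those of Hyytiä, Aalto, Penttinen and Virtamo [6, 7, 8]. They cover last-come, first-served and several size-based rules, including SRPT. Each rule is treated separately, and the cost is linear in the sojourn time. Scully, Harchol-Balter and Scheller-Wolf [13] analysed the whole class of rank-based rules, which they call SOAP policies, but they compute stationary sojourn times rather than values of states.

Theorem 1 below extends the solution of [3] from FCFS to all real, upper semicontinuous ranks, while keeping general costs and exceptional first service. We know of no earlier value function for SRPT or LAS with general nonlinear costs, nor for general ranks even with linear costs. The new step is an exact formula for the occupation measure of the work below a given rank, from an arbitrary initial state (Lemma A.3).

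We borrow from [13] the notions of worst future rank and of work that becomes relevant again as a job ages. Lemma A.2 is a version of their tagged-job analysis, conditional on the state. The area computation in [6, Proposition 3] is a linear precursor of Lemma A.3. The passage from busy-period costs to Poisson's equation is classical; see [5].

A second result, Theorem 2, concerns FCFS. It decides the critical case left open by the Taylor series theorem [3, Theorem 2].

*Outline.* Section II defines the model. Section III states the solution and derives closed forms. Section IV treats approximations of the cost. The proofs of the theorems are in Appendices A and B.

## II Preliminaries

### II.1 First-policy improvement

Suppose that a Poisson stream is split among servers independently of their states. The value function of the system is then the sum of the value functions $v_p$ of the servers. Write $z_p$ for the state of server $p$, and $z_p\oplus j$ for that state with job $j$ appended. FPI sends $j$ to a server with the least admission cost
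$$
v_p(z_p\oplus j)-v_p(z_p). \tag{AC}
$$
We therefore study one server.

### II.2 The rank-scheduled queue

A *job* is a triple $j=(x,r,c)$. Its size is $x\in(0,\infty)$. Its rank after $a$ units of service is $r(a)$, where $r:[0,x)\to\mathbb R$ is upper semicontinuous. It pays $c(T)$ if it leaves after $T$ more time units, where $c:[0,\infty)\to[0,\infty)$ is Borel. After time $t$ and service $a<x$, the job has become $(x-a,\,r(a+\cdot),\,c(t+\cdot))$.

A *state* is a finite list $z=(j_1,\dots,j_n)$, oldest job first. We write $\#z=n$, $|z|=\sum_i x_i$, $\varnothing$ for the empty list, and $\oplus$ for concatenation. A tie order is fixed, either oldest first or youngest first. We write $k\prec i$ if job $k$ precedes job $i$ in that order.

We assume that $x,r,c$ are jointly Borel in their argument and in a job type taken from a standard Borel space. Maxima of $r$ over compact intervals are then Borel [11, Theorem 28.8], and so are the functions constructed below.

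**Notation 1 (Levels).** A *level* $L$ is a set $(-\infty,\ell)$, $(-\infty,\ell]$ or $\mathbb R$. The first two are abbreviated ${<}\ell$ and ${\le}\ell$. The *$L$-work* of a job and of a state are
$$
d_j(L)=\inf\{a\in[0,x):r(a)\notin L\},\qquad U_L(z)=\sum_{j\in z}d_j(L),
$$
where the infimum of the empty set is $x$.

By semicontinuity, $d_j(L)$ is the Lebesgue measure of $\{a:\max_{[0,a]}r\in L\}$. Hence $\ell\mapsto U_{\le\ell}(z)$ is nondecreasing and right-continuous, has left limits $U_{<\ell}(z)$, and tends to $0$ and $|z|$ at $\mp\infty$.

The server works at unit speed and favours low ranks. The following rule makes this precise, including the case where jobs with rising ranks share the server.

**Draining rule.** Start from $z$, with no arrivals. For $0<t<|z|$, let
$$
\ell=\ell(t)=\min\{\ell':U_{\le\ell'}(z)\ge t\}.
$$
By time $t$, every job $i$ has received $d_i({<}\ell)$. The balance $t-U_{<\ell}(z)$ is handed out in tie order, each job being brought up to $d_i({\le}\ell)$ before the next receives anything.

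Let $A_i(t)$ be the resulting service of job $i$, with $A_i(0)=0$ and $A_i(t)=x_i$ for $t\ge|z|$. These functions are nondecreasing and sum to $\min(t,|z|)$, so they are 1-Lipschitz. Job $i$ leaves at the first time $t_i$ with $A_i(t_i)=x_i$. We denote the state at time $t$ by $z_t$, and call $(z_t)$ the *draining path* of $z$.

With oldest-first ties, $r\equiv0$ gives FCFS, $r(a)=x-a$ gives SRPT, and $r(a)=a$ gives LAS. A positive rank at $a=0$ followed by rank $0$ gives nonpreemptive priorities. Ranks need not be monotone or piecewise continuous.

**Server model.** Batches, which are nonempty lists, arrive at Poisson rate $\lambda>0$ and are appended to the state. Each is drawn independently, with the law of $B$ if the server is busy and of $B_0$ if it is empty. Between arrivals the state drains.

**Assumption 1 (Stability).** $\rho=\lambda\mathbb E|B|<1$ and $\rho_0=\lambda\mathbb E|B_0|<\infty$.

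### II.3 Value function and Poisson equation

Let $Z_t$ be the state at time $t$, and let $\tau$ be the first time it is empty. The backlog is that of an ordinary M/G/1 queue, so $\mathbb E_z\tau=|z|/(1-\rho)$ [1]. The mean number of batches arriving before $\tau$ is
$$
m(z)=\frac{\lambda|z|}{1-\rho}.
$$
Let $R(z)$ be the expected cost paid in $[0,\tau]$, and $V_z(t)$ the expected cost paid in $[0,t]$. The *value function* is
$$
v(z)=\lim_{t\to\infty}\{V_z(t)-V_\varnothing(t)\}. \tag{VF}
$$

Observed just after arrivals, the queue is a Markov chain. If $\sigma$ is exponential with rate $\lambda$, its kernel and its one-step cost are
$$
Pf(z)=\mathbb E[f(z_\sigma\oplus B);\,\sigma<|z|]+e^{-\lambda|z|}\,\mathbb Ef(B_0),
\qquad q(z)=\sum_i c_i(t_i)e^{-\lambda t_i}.
$$
Poisson's equation is
$$
f=q-\bar c+Pf. \tag{PE}
$$
A *solution* consists of a real constant $\bar c$ and a real Borel function $f$ such that $P|f|<\infty$ and (PE) holds on a $P$-absorbing set containing $\varnothing$.

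## III Closed-form value functions

### III.1 Characterization of the value function

Each level $L$ defines an auxiliary FCFS queue with arrival rate $\lambda$, service times $D_L=U_L(B)$ and load $\rho_L=\lambda\mathbb ED_L\le\rho$. Its stationary waiting time $W_L$ has the Pollaczek–Khintchine transform
$$
W_L^*(s)=\frac{(1-\rho_L)s}{s-\lambda(1-\mathbb Ee^{-sD_L})}. \tag{PK}
$$
Its busy period started by backlog $u$ has transform $e^{-u\eta_L(s)}$ [1]. For $s>0$, $\eta_L(s)$ is the unique positive root of
$$
\eta=s+\lambda(1-\mathbb Ee^{-\eta D_L}). \tag{III.1}
$$

**Notation 2 (Work ahead).** For a job $j$, let
$$
\Lambda_j(a)=\bigcup_{a\le a'<x}(-\infty,r(a')],
$$
and let $\Lambda_j^\circ(a)$ be its interior. The *work ahead* of job $i$ in $z$ is
$$
u_i(z)=\sum_{k\prec i}d_k(\Lambda_i(0))+\sum_{k\succ i}d_k(\Lambda_i^\circ(0)).
$$
The levels at which $j$ sees older and newer jobs are $O_j=\Lambda_j(0)$ and $N_j(a)=\Lambda_j^\circ(a)$ under oldest-first ties. Under youngest-first ties they are $O_j=\Lambda^\circ_j(0)$ and $N_j(a)=\Lambda_j(a)$.

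Lemma A.2 shows that a job $j$ with work $u$ ahead of it has a remaining sojourn time $T_j(u)$ with
$$
\mathbb Ee^{-sT_j(u)}=\exp\Big\{-u\,\eta_{N_j(0)}(s)-\int_0^x\eta_{N_j(a)}(s)\,da\Big\}. \tag{III.2}
$$
This defines a law for every $u\ge0$, namely that of $T_j(0)$ plus an independent busy period. Put $\varphi_j(u)=\mathbb E\,c(T_j(u))$.

For a job $j$ of the batch $B$, define
$$
\psi_j(u)=\frac{\mathbb E\big[\varphi_j\big(u+u_j(B)+W_{O_j}\big)\,\big|\,B\big]}{1-\rho_{O_j}},
$$
where only $W_{O_j}$ is averaged. With $B'$ an independent copy of $B$, set
$$
\Gamma(z)=\lambda\,\mathbb E\sum_{j\in B}\psi_j\big(U_{O_j}(z)\big),\qquad
\kappa=\frac{\lambda^2}{1-\rho}\,\mathbb E\sum_{j\in B}\int_{U_{O_j}(B')}^{|B'|}\psi_j\big(U_{O_j}(B'_t)\big)\,dt .
$$
The *core function* is
$$
w(z)=\sum_{j\in z}\varphi_j(u_j(z))+\int_0^{|z|}\Gamma(z_t)\,dt. \tag{CVF}
$$
It involves only the input law, the scalar laws (PK) and (III.2), and the draining path.

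**Theorem 1 (Poisson equation under rank scheduling).** *Consider the server model under Assumption 1.*

*(i) For every nonempty state, $R(z)=w(z)+\kappa|z|$ in $[0,\infty]$.*

*(ii) Equation (PE) has a solution with $f(z)\ge-K(1+|z|)$ for some constant $K$ if and only if*
$$
\kappa<\infty\quad\text{and}\quad\mathbb Ew(B_0)<\infty. \tag{F}
$$

*(iii) Under (F), the set $\{w<\infty\}$ is absorbing and contains $\varnothing$. On this set the limit (VF) exists and solves (PE), with*
$$
v(z)=w(z)+\Big(\kappa-\frac{\lambda\bar c}{1-\rho}\Big)|z|,\qquad
\bar c=\frac{1-\rho}{1-\rho+\rho_0}\,\mathbb E\big[w(B_0)+\kappa|B_0|\big]. \tag{S}
$$
*Every solution on an absorbing subset of $\{w<\infty\}$ with $|f(z)|\le K(1+|z|+w(z))$ has this constant $\bar c$ and equals $v+f(\varnothing)$.*

*(iv) If (F) holds and $B_0$ has the law of $B$, then on $\{w<\infty\}$*
$$
v(z)=\sum_{j\in z}\varphi_j(u_j(z))+\int_0^{|z|}\big[\Gamma(z_t)-\Gamma(\varnothing)\big]\,dt .
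$$

The proof is in Appendix A. By (i) and the renewal-reward theorem, (F) says exactly that the long-run mean cost is finite, and $\bar c$ is the mean cost per batch.

If the costs are uniformly bounded and $\#B,\#B_0$ have finite means, then (F) holds and $w$ is finite everywhere. Parts (iii) and (iv) extend to signed costs, provided that (F), the domain and the growth bound are computed from $|c|$. The formulas follow by linearity, and the uniqueness proof is unchanged.

*The FCFS case.* Take single arrivals, $r\equiv0$ and oldest-first ties, and let each job pay $c(\text{waiting time})$. Then $T_j(u)=u+x$ and $U_{O_j}(z)=|z|$, so $\kappa=0$. The first sum in (CVF) is now a deterministic cost, which [3] charges on arrival. What remains of (S) is a function of $u=|z|$:
$$
\omega(u)-\frac{\lambda\bar c}{1-\rho}\,u,\qquad
\omega(u)=\frac{\lambda}{1-\rho}\int_0^u\mathbb Ec(\xi+W)\,d\xi, \tag{III.3}
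$$
where $W=W_{\mathbb R}$. If $c$ is extended by zero to negative arguments, Fubini's theorem gives (C) as the two-sided transform of $\omega'$ wherever both factors converge absolutely. This recovers the solution of [3, Theorem 1] on the actual states of the queue. The fictitious process on negative backlogs used there is not needed.

*The growth condition.* Uniqueness needs some restriction on growth, even for FCFS. Let all jobs arrive singly with size $x$, and let $s$ be a nonreal root of $s=\lambda(e^{sx}-1)$; these roots are listed in [3]. Direct integration shows that $h(z)=e^{s|z|}/s$ satisfies $Ph=h+e^{-\lambda|z|}/\lambda$. So the nonconstant function $\operatorname{Im}h$ can be added to any solution.

### III.2 Basic solutions: exponential and linear costs

The *$L$-stretches* of $z$ form a finite or countable list $\mathcal S_L(z)$. It consists of $U_L(z)$ and, for each job $i$, the lengths of the components of the interior of $\{a\in(d_i(L),x_i):r_i(a)\in L\}$.

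**Corollary 1 (Superposition).** *Under the conditions of Theorem 1(iv),*
$$
v(z)=\sum_{j\in z}\varphi_j(u_j(z))+\mathbb E\sum_{j\in B}\ \sum_{b\in\mathcal S_{O_j}(z)}\lambda\int_0^b[\psi_j(u)-\psi_j(0)]\,du. \tag{III.4}
$$

Each summand of the second term is an FCFS value function (III.3), evaluated at backlog $b$. It belongs to the queue with service times $D_{O_j}$ and waiting cost $\varphi_j(\cdot+u_j(B))$. Table 1 lists the stretches for four rules.

**Table 1.** Single arrivals of size $X$, oldest-first ties, and an arriving job of size $y$. Job $i$ of $z$ has remaining size $x_i$ and attained service $a_i$.

| Rule | $D_{O_j}$ | $U_{O_j}(z)$ | Further stretches |
|---|---|---|---|
| FCFS | $X$ | $\sum_i x_i$ | none |
| SRPT | $X\mathbf 1_{X\le y}$ | $\sum_ix_i\mathbf 1_{x_i\le y}$ | $y$, once for each $x_i>y$ |
| LAS | $\min(X,y)$ | $\sum_i\min(x_i,(y-a_i)^+)$ | none |
| Nonpreemptive shortest job first | $X\mathbf 1_{X\le y}$ | remainder in service plus waiting sizes $\le y$ | each waiting size $>y$ |

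**Proposition 1 (Closed forms).** *Let Assumption 1 hold, and let $B$ and $B_0$ both consist of a single job distributed as $J$. Let the jobs carry weights $h_j\ge0$.*

*(i) Suppose $c_j(t)=h_je^{-st}$ with $s>0$ and $\mathbb Eh_J<\infty$. Put $\theta_j=\eta_{N_j(0)}(s)$ and $I_j=\int_0^{x_j}\eta_{N_j(a)}(s)\,da$. Then*
$$
v(z)=\sum_{j\in z}h_je^{-\theta_ju_j(z)-I_j}
+\lambda\,\mathbb E\Bigg[\frac{h_Je^{-I_J}\,W^*_{O_J}(\theta_J)}{1-\rho_{O_J}}\sum_{b\in\mathcal S_{O_J}(z)}\Big(\frac{1-e^{-\theta_Jb}}{\theta_J}-b\Big)\Bigg].
$$

*(ii) Suppose $c_j(t)=h_jt$, (F) holds and $w(z)<\infty$. Then*
$$
v(z)=\sum_{j\in z}h_j\Big(\frac{u_j(z)}{1-\rho_{N_j(0)}}+\int_0^{x_j}\frac{da}{1-\rho_{N_j(a)}}\Big)
+\frac\lambda2\,\mathbb E\Bigg[\frac{h_J\sum_{b\in\mathcal S_{O_J}(z)}b^2}{(1-\rho_{O_J})(1-\rho_{N_J(0)})}\Bigg].
$$

*Proof.* In (i), $R(z)\le\sum_{j\in z}h_j+m(z)\mathbb Eh_J$, so (F) holds and $w(z)<\infty$. Insert (III.2) into (III.4). In (ii), first differentiate (III.2) at $s=0$, using $\eta_L'(0)=1/(1-\rho_L)$. ∎

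The cost $T^ne^{-sT}$ of the total sojourn time follows from (i). Give weight $1$ to arriving jobs and weight $e^{-sy}$ to a job that has already spent time $y$, and apply $(-\partial_s)^n$. Differentiation is legitimate because $v(z)$ is the integral of the cost against a finite signed measure.

When the rank is the product of the initial and remaining sizes, (ii) gives [6, Proposition 3].

## IV Value function approximations

### IV.1 Analytic costs and the critical Taylor series

We return to the FCFS queue with single arrivals of size $X$.

**Assumption 2 (Cramér's condition).** There are $\gamma,\epsilon>0$ with $\lambda(\mathbb Ee^{\gamma X}-1)=\gamma$ and $\mathbb Ee^{(\gamma+\epsilon)X}<\infty$.

Thus $-\gamma$ is the dominant pole of $W^*$. Let $\omega_n$ be the function $\omega$ of (III.3), computed from the $n$th Taylor polynomial of $c$ at $0$. Theorem 2 of [3] gives convergence for entire costs of exponential type below $\gamma$ and divergence above $\gamma$. The following criterion also covers type $\gamma$.

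**Theorem 2 (Exact Taylor criterion).** *Let Assumptions 1 and 2 hold. Let $c$ be real-analytic on $[0,\infty)$, with $\int_0^\infty|c(t)|e^{-\gamma t}dt<\infty$. The following are equivalent:*

*(a) the series $\sum_{k\ge0}c^{(k)}(0)\gamma^{-k}$ converges;*

*(b) $\omega_n(u)$ has a finite limit for some $u>0$;*

*(c) $\omega_n\to\omega$ uniformly on bounded subsets of $[0,\infty)$.*

The proof is in Appendix B. Both outcomes occur at the critical type. For $c(u)=e^{-\gamma u}$, the series in (a) is $\sum(-1)^k$, and the approximations diverge at every $u>0$. For $c(u)=(1-e^{-\gamma u})/(\gamma u)$, it is $\sum(-1)^k/(k+1)$, and they converge.

### IV.2 Continuous costs

The interval method of [3] makes an FPI decision once bounds on the admission costs separate the servers. Such bounds are available under rank scheduling too.

**Proposition 2 (Interval bounds).** *Let Assumption 1 hold, with single arrivals. Let $c$ and $\tilde c$ be bounded Borel costs of the total sojourn time, with $\sup|c-\tilde c|\le\varepsilon$. Their value functions satisfy*
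$$
|v(z)-\tilde v(z)|\le\varepsilon\Big(\#z+\frac{2\lambda|z|}{1-\rho}\Big).
$$

*Proof.* By Theorem 1, $v=R-\bar c\,m$. On average $\#z+m(z)$ jobs leave during $[0,\tau]$, and the two mean costs differ by at most $\varepsilon$. ∎

Suppose that $c$ is continuous with a finite limit at infinity. Weierstrass's theorem, applied to $y\mapsto c(-\log y)$ on $[0,1]$, approximates $c$ uniformly by polynomials in $e^{-t}$. The constant cost $1$ has value function $\#z$. So, without exceptional first service, Propositions 1(i) and 2 give arbitrarily narrow bounds on (AC) at each state.

## V Discussion

The FCFS solution smooths the cost by a Pollaczek–Khintchine variable and integrates along a decreasing backlog. Theorem 1 shows that this construction survives rank scheduling. The backlog is replaced by the work below the worst future rank of each potential arrival, and the integral follows the draining path.

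The state records the sizes of all jobs. A dispatcher that does not observe them can average (AC) over their conditional law. The theorem does not cover processor sharing, ranks that change while a job waits, or non-Poisson input.

## Appendix A. Derivation of the value function

We first describe the draining path, then follow a tagged job, and then compute the occupation measure of the $L$-work.

For a level $L$, let $\delta_i(a)$ be the $L$-work of job $i$ after service $a$, with $\delta_i(x_i)=0$. The definition of $d_i$ gives
$$
\delta_i(a)=d_i(L)-a\qquad\text{for }0\le a\le d_i(L). \tag{A.1}
$$

**Lemma A.1 (Draining).** *For every state $z$ and level $L$:*

*(i) $A_i(U_L(z))=d_i(L)$ for all $i$.*

*(ii) If $d_i({<}\ell)<A_i(t)<d_i({\le}\ell)$, then $A_k(t)=d_k({\le}\ell)$ for $k\prec i$ and $A_k(t)=d_k({<}\ell)$ for $k\succ i$. In particular, job $i$ is served alone near time $t$.*

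*(iii) $(z_t)_{t'}=z_{t+t'}$ for all $t,t'\ge0$.*

*(iv) For Borel $g\ge0$,*
$$
\int_0^{U_L(z)}g(U_L(z_t))\,dt=\int_0^{U_L(z)}g(u)\,du,\qquad
\int_{U_L(z)}^{|z|}g(U_L(z_t))\,dt=\sum_i\int_{d_i(L)}^{x_i}g(\delta_i(a))\,da .
$$

*Proof.* For $0<t<|z|$, the rule gives
$$
d_i({<}\ell(t))\le A_i(t)\le d_i({\le}\ell(t))\quad\text{for all }i. \tag{A.2}
$$

(i) Either $L\subset(-\infty,\ell(t))$ or $L\supset(-\infty,\ell(t)]$. So the vectors $(A_i(t))$ and $(d_i(L))$ are comparable coordinatewise. This also holds at $t=0$ and $t=|z|$. At $t=U_L(z)$ they have the same sum, hence they are equal.

(ii) By (A.2), the hypothesis forces $\ell(t)=\ell$. The stated values follow from the order in which the balance is handed out. By continuity the hypothesis persists near $t$, and there the other $A_k$ are constant.

(iii) We may take $0<t<|z|$. Let $\ell=\ell(t)$. By (A.1) and (A.2), for each level $L'$ containing $\ell$, the $L'$-work of job $k$ in $z_t$ is $d_k(L')-A_k(t)$. So the original schedule and the one restarted at $t$ agree from time $U_{\le\ell}(z)$ on.

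Until then, the original schedule brings the jobs with $A_k(t)<d_k({\le}\ell)$ up to $d_k({\le}\ell)$, one by one in tie order. All of them except possibly the first have $A_k(t)=d_k({<}\ell)$, and hence no $({<}\ell)$-work in $z_t$. The remaining jobs have no $({\le}\ell)$-work. The restarted schedule therefore serves the $({<}\ell)$-work of the first job, then the rest of its $({\le}\ell)$-work, and then the others in tie order. This is the same schedule.

(iv) By (i) and (A.1), $U_L(z_t)=U_L(z)-t$ for $t\le U_L(z)$. This gives the first identity.

Now let $t>U_L(z)$, and suppose that $a=A_i(t)$ has $\delta_i(a)>0$. Since $a\ge d_i(L)$ and $\delta_i(d_i(L))=0$, we have $a>d_i(L)$. Hence $\ell=\max_{[0,a]}r_i$ is not in $L$. The rank lies in $L$ on $[a,a+\delta_i(a))$, so this maximum is attained before $a$, and
$$
d_i({<}\ell)<a<a+\delta_i(a)\le d_i({\le}\ell).
$$
By (ii), job $i$ is served alone near $t$.

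Thus at each $t\in(U_L(z),|z|)$, either all the $\delta_i(A_i(t))$ vanish, or exactly one is positive and the corresponding job has $A_i'(t)=1$. Since $\sum_iA_i'=1$ almost everywhere,
$$
g(U_L(z_t))=\sum_iA_i'(t)\,g(\delta_i(A_i(t)))\quad\text{for almost every such }t.
$$
Integrate and substitute $a=A_i(t)$. ∎

Below we use the compensation formula for Poisson input. The expected sum of a nonnegative or integrable predictable quantity over arrivals equals $\lambda$ times its expected time integral, averaged over the batch. All batches arriving before $\tau$ have the law of $B$.

**Lemma A.2 (Tagged job).** *From any state $z$, the remaining sojourn time $T$ of its job $i$ has the transform (III.2), with $u=u_i(z)$.*

*Proof.* Fix $s>0$, and write $\eta(a)=\eta_{N_i(a)}(s)\in[s,s+\lambda]$. Define
$$
\Phi(z)=u_i(z)\,\eta(0)+\int_0^{x_i}\eta(a)\,da .
$$
At later states, compute $\Phi$ in the same way from the residual tagged job, and set $\Phi=0$ once it has left. We claim that
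$$
\Phi(z_t)=\Phi(z)-\int_0^t\eta(A_i(t'))\,dt',\qquad0\le t\le t_i. \tag{A.3}
$$
Call the contribution of another job to $u=u_i(z)$ its *share*.

Suppose first that $r_i$ has a maximum $\ell$. Let $a_0$ be its first maximizer, and put $t_0=u+a_0$. Then $d_i({<}\ell)=a_0<x_i=d_i({\le}\ell)$. By Lemma A.1(ii) and continuity, at time $t_0$ the tagged job has received $a_0$ and every other job has received exactly its share. The tagged job is then served alone until it leaves.

For $t\le t_0$ we have $\Lambda_i(A_i(t))=\Lambda_i(0)$, so $\eta(A_i(t))=\eta(0)$. By (A.1), $u_i(z_t)+a_0-A_i(t)=t_0-t$. Therefore
$$
\Phi(z_t)=(t_0-t)\,\eta(0)+\int_{a_0}^{x_i}\eta(a)\,da. \tag{A.4}
$$
At $t_0$ the residual shares vanish. They stay zero because $\Lambda_i(a)$ and $\Lambda_i^\circ(a)$ can only shrink as $a$ grows. Hence $\Phi(z_t)=\int_{A_i(t)}^{x_i}\eta(a)\,da$ on $[t_0,t_i]$, and (A.3) follows.

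Suppose next that $r_i$ has no maximum. It has one on each $[0,a]$, so $\Lambda_i(a)=\Lambda_i^\circ(a)$ is one open level $L$ for all $a$. Put $a_0=x_i$ and $t_0=u+x_i=U_L(z)$. For $0<t<t_0$ we have $\ell(t)\in L$, and so $A_i(t)\le d_i({\le}\ell(t))<x_i$. By Lemma A.1(i), at $t_0$ the tagged job leaves and every other job has received its share. Thus (A.4) holds again, and it gives (A.3).

Now restore the arrivals, and let $a_t$ be the service received by the tagged job by time $t$. Consider the bounded process
$$
M_t=\exp\{-s(t\wedge T)-\Phi(Z_{t\wedge T})\}.
$$
Before $T$ and between arrivals, (A.3) gives $dM_t=(\eta(a_t)-s)M_t\,dt$. A batch $z'$ adds $U_{N_i(a_t)}(z')$ to the work ahead, so it multiplies $M$ by $\exp\{-\eta(a_t)U_{N_i(a_t)}(z')\}$. By compensation, $M$ has drift
$$
M_t\Big[\eta(a)-s-\lambda\big(1-\mathbb Ee^{-\eta(a)D_{N_i(a)}}\big)\Big]_{a=a_t},
$$
which is zero by (III.1). Hence $\mathbb EM_t=M_0$. Since $T\le\tau<\infty$ almost surely, letting $t\to\infty$ gives $\mathbb Ee^{-sT}=e^{-\Phi(z)}$. ∎

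**Lemma A.3 (Occupation measure).** *Let $L$ be a level and $\varphi:[0,\infty)\to[0,\infty]$ a Borel function. Put $\psi(u)=\mathbb E\varphi(u+W_L)/(1-\rho_L)$. For every nonempty state $z$,*
$$
\mathbb E_z\int_0^\tau\varphi(U_L(Z_t))\,dt
=\int_0^{|z|}\psi(U_L(z_t))\,dt+m(z)\,\mathbb E\int_{U_L(B)}^{|B|}\psi(U_L(B_t))\,dt .
$$

*Proof.* By monotone convergence, we may assume that $\varphi$ is bounded. Let $\nu(dy)=\lambda\mathbb P(D_L>y)\,dy$. By (PK), $W_L$ has law $(1-\rho_L)\sum_{k\ge0}\nu^{*k}$. With $\Psi(u)=\int_0^u\psi$, it follows that
$$
\psi(u)=\varphi(u)+\int\psi(u+y)\,\nu(dy)=\varphi(u)+\lambda\,\mathbb E[\Psi(u+D_L)-\Psi(u)]. \tag{A.5}
$$

Define
$$
G(z)=\int_0^{|z|}\psi(U_L(z_t))\,dt,\qquad H(z)=\int_{U_L(z)}^{|z|}\psi(U_L(z_t))\,dt .
$$
By Lemma A.1(iv), $G(z)=\Psi(U_L(z))+H(z)$, and $H$ is a sum of terms that each depend on one job only. Consequently
$$
G(z\oplus z')-G(z)=\Psi\big(U_L(z)+U_L(z')\big)-\Psi(U_L(z))+H(z'). \tag{A.6}
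$$
So the increment depends on $z$ only through $U_L(z)$, however the new jobs reorder the schedule. It lies between $0$ and $|z'|\sup\psi$.

Write $Y_t=U_L(Z_t)$. By Lemma A.1(iii), $G(Z_t)$ decreases at rate $\psi(Y_t)$ between arrivals before $\tau$, and $G(Z_\tau)=0$. Thus $\int_0^\tau\psi(Y_t)\,dt$ equals $G(z)$ plus the sum of the jumps (A.6) before $\tau$. Compensation and (A.5) give
$$
\mathbb E_z\int_0^\tau\psi(Y_t)\,dt
=G(z)+\mathbb E_z\int_0^\tau\big[\psi(Y_t)-\varphi(Y_t)+\lambda\mathbb EH(B)\big]\,dt .
$$
All terms are finite because $\mathbb E_z\tau<\infty$. Cancel the integral of $\psi$ and use $\lambda\mathbb E_z\tau=m(z)$. ∎

**Proof of Theorem 1.** (i) By Lemma A.2, the jobs of $z$ pay $\sum_{j\in z}\varphi_j(u_j(z))$ in expectation. A job $j$ in a batch $B$ arriving at time $t<\tau$ has work $U_{O_j}(Z_{t-})+u_j(B)$ ahead of it. All these jobs leave by time $\tau$.

The Markov property at arrivals, Lemma A.2, compensation and Tonelli's theorem give
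$$
R(z)=\sum_{j\in z}\varphi_j(u_j(z))+\lambda\,\mathbb E\sum_{j\in B}\mathbb E_z\int_0^\tau\varphi_j\big(U_{O_j}(Z_t)+u_j(B)\big)\,dt,
$$
where $B$ is held fixed in the inner expectation. Apply Lemma A.3 with $L=O_j$ and $\varphi=\varphi_j(\cdot+u_j(B))$. Its two terms sum to $\int_0^{|z|}\Gamma(z_t)\,dt$ and $\kappa|z|$, respectively.

(ii) and (iii). By (i), condition (F) is equivalent to $\mathbb ER(B_0)<\infty$. Let
$$
Qf(z)=\mathbb E[f(z_\sigma\oplus B);\,\sigma<|z|]
$$
be the kernel killed when the server empties. Then
$$
R=\sum_{k\ge0}Q^kq,\qquad m=\sum_{k\ge1}Q^k1,\qquad Pf=Qf+(1-Q1)\,\mathbb Ef(B_0).
$$
Terms and tails of convergent series tend to zero. Hence $Q^n1\to0$ and $Q^nm\to0$ everywhere, and $Q^nR\to0$ wherever $R$ is finite.

Adding a constant to $f$ preserves (PE), so normalize $f(\varnothing)=0$. Equation (PE) with constant $c'$ is then equivalent to
$$
\mathbb Ef(B_0)=c',\qquad f=q-c'\,Q1+Qf. \tag{A.7}
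$$
The first relation is (PE) at $\varnothing$.

*Existence.* Assume (F). Then $\{w<\infty\}=\{R<\infty\}$, and on this set $PR\le R+\mathbb ER(B_0)<\infty$. So the set is absorbing. Similarly $Pm<\infty$. The constant in (S) is
$$
\bar c=\frac{\mathbb ER(B_0)}{1+\mathbb Em(B_0)},
$$
and the function in (S) is $R-\bar c\,m$. This function satisfies (A.7) and is at least $-\bar c\,m$.

*Necessity.* Let $f\ge-K(1+|z|)$ satisfy (A.7). The lower bound makes each $Q^nf$ well defined, and iteration gives
$$
f=\sum_{k=0}^{n-1}Q^kq-c'\sum_{k=1}^nQ^k1+Q^nf. \tag{A.8}
$$
Since $\liminf_nQ^nf\ge0$, we obtain $f\ge R-c'm$. The domain of $f$ is absorbing and contains $\varnothing$, so it contains $B_0$ almost surely. Therefore $\mathbb ER(B_0)\le c'(1+\mathbb Em(B_0))<\infty$.

*Uniqueness.* If $|f|\le K(1+|z|+w)$, then $Q^nf\to0$, because $w\le R$. So (A.8) gives $f=R-c'm$. The relation $\mathbb Ef(B_0)=c'$ then forces $c'=\bar c$.

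*The limit (VF).* The cycles between successive emptyings are independent and identically distributed. Their length is nonlattice, with mean $(1+\mathbb Em(B_0))/\lambda$. The function $V_\varnothing$, extended by zero to negative times, is the distribution function of the convolution of their renewal measure with a measure of mass $\mathbb ER(B_0)$.

The renewal measure of an interval of length $y$ is at most a constant times $1+y$. By Blackwell's renewal theorem [1] and dominated convergence,
$$
V_\varnothing(t)-V_\varnothing(t-y)\to\lambda\bar c\,y,\qquad 0\le V_\varnothing(t)-V_\varnothing(t-y)\le K'(1+y)
$$
for some constant $K'$. Now $V_z(t)$ is the expected cost paid in $[0,t\wedge\tau]$ plus $\mathbb E_zV_\varnothing(t-\tau)$. Since $\mathbb E_z\tau<\infty$, monotone and dominated convergence give $V_z(t)-V_\varnothing(t)\to R(z)-\bar c\,m(z)$.

(iv) Average (i) over $z=B'$, and split the integral of each $\psi_j$ at time $U_{O_j}(B')$. Lemma A.1(iv) and the definition of $\kappa$ yield
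$$
\lambda\mathbb ER(B')=\lambda\,\mathbb E\sum_{j\in B}\Big[\varphi_j(u_j(B))+\lambda\int_0^{U_{O_j}(B')}\psi_j(u)\,du\Big]+(1-\rho)\kappa+\rho\kappa .
$$
Identity (A.5) at $u=0$ extends to unbounded $\varphi\ge0$ by monotone convergence. It shows that the bracket, averaged over $B'$, equals $\psi_j(0)$. Thus $\lambda\mathbb ER(B)=\Gamma(\varnothing)+\kappa$.

When $B_0$ has the law of $B$, we have $\bar c=(1-\rho)\mathbb ER(B)$. The coefficient of $|z|$ in (S) is therefore $-\Gamma(\varnothing)$. ∎

**Proof of Corollary 1.** On a component $(a',a'')$ in the definition of $\mathcal S_L(z)$, we have $\delta_i(a)=a''-a$. Elsewhere in $(d_i(L),x_i)$, the function $\delta_i$ vanishes, except possibly at the countably many left endpoints of components. For $g\ge0$ with $g(0)=0$, Lemma A.1(iv) therefore gives
$$
\int_0^{|z|}g(U_L(z_t))\,dt=\sum_{b\in\mathcal S_L(z)}\int_0^bg(u)\,du .
$$
Apply this to the positive and negative parts of $\psi_j-\psi_j(0)$ in Theorem 1(iv). Fubini's theorem applies because $w(z)$ and $\Gamma(\varnothing)$ are finite. ∎

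## Appendix B. Proof of the Taylor criterion

**Proof of Theorem 2.** Put
$$
\mu_u(t)=\frac{\lambda}{1-\rho}\,\mathbb P(t-u<W\le t).
$$
This function is right-continuous. Lundberg's inequality $\mathbb P(W>t)\le e^{-\gamma t}$ [1] gives $\mu_u(t)\le K_ue^{-\gamma t}$ for a constant $K_u$. With $c_k=c^{(k)}(0)$, we have
$$
\omega(u)=\int_0^\infty c(t)\mu_u(t)\,dt,\qquad
\omega_n(u)=\sum_{k=0}^nc_k\alpha_k(u),\qquad
\alpha_k(u)=\int_0^\infty\frac{t^k}{k!}\,\mu_u(t)\,dt .
$$

Let $F(s)=\lambda(\mathbb Ee^{sX}-1)/s$. By (PK), for $|s|<\gamma$,
$$
\sum_{k\ge0}\alpha_k(u)s^k=\frac{\lambda(e^{su}-1)}{s\,(1-F(s))}.
$$
The function $F$ is analytic in $|s|<\gamma+\epsilon$, all its Taylor coefficients are positive, and $F(\gamma)=1$. So $\gamma$ is the only zero of $1-F$ in $|s|\le\gamma$, and it is simple. The same then holds in $|s|\le\beta$ for some $\beta\in(\gamma,\gamma+\epsilon)$. Subtracting the pole and applying Cauchy's estimate gives
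$$
\alpha_k(u)=\frac{\lambda(e^{\gamma u}-1)}{\gamma^2F'(\gamma)}\,\gamma^{-k}+O(\beta^{-k}), \tag{B.1}
$$
uniformly for bounded $u$.

Each of (a) and (b) implies $c_k=O(\gamma^k)$, the latter by (B.1). The error terms in (B.1) then contribute an absolutely convergent series. Hence (a) and (b) are equivalent, and they imply that $\omega_n$ converges uniformly on bounded sets.

It remains to identify the limit. Since $c_k=O(\gamma^k)$, the Taylor series of $c$ is entire. By analyticity it equals $c$ on $[0,\infty)$. For $0<\theta<1$, the bound on $\mu_u$ allows termwise integration:
$$
\sum_{k\ge0}c_k\alpha_k(u)\theta^k=\int_0^\infty c(\theta t)\mu_u(t)\,dt=\frac1\theta\int_0^\infty c(t)\,\mu_u(t/\theta)\,dt .
$$
Let $\theta\uparrow1$. By Abel's theorem the left side tends to $\lim_n\omega_n(u)$. On the right, $\mu_u(t/\theta)\to\mu_u(t)$ and $\mu_u(t/\theta)\le K_ue^{-\gamma t}$, so dominated convergence gives $\omega(u)$. This proves (c). Finally, (c) implies (b). ∎
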